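\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\MER}{{\rm MER}}
\newcommand{\dTV}{d_{\rm TV}}
\DeclareMathOperator{\tr}{tr}
\def\sA{{\mathsf A}}
\def\sK{{\mathsf K}}
\def\sW{{\mathsf W}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\rd{{\rm d}}
\def\deq{\triangleq}
\def\wh#1{{\widehat{#1}}}
\def\eps{\varepsilon}

\title{Averaged Continuity of Generalized Entropy\\ and Fast Rates in Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

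\begin{document}
\maketitle

\begin{abstract}
The minimum excess risk (MER) of Bayesian learning with a bounded loss is at most the square root of a conditional mutual information. In smooth parametric models this gives the rate $n^{-1/2}$, whereas the logarithmic and quadratic losses have the rate $1/n$. Hafez-Kolahi et al.\ asked whether the square root can be dropped for a general bounded loss. We show that it can in every regular parametric model with a bounded, compactly supported prior density. The MER is then $O(1/n)$ uniformly over all action spaces and all losses with values in $[0,1]$, with no convexity, margin or realizability condition. With slightly more regularity of the model and the prior, we find the limit of $n\cdot\MER$ for every such loss. We then remove the square root in Gaussian process regression and classification, at every sample size and with a constant that does not depend on the dimension. In particular, Bayesian logistic regression with $d$ normalized features has MER $O(d/n)$ under the zero-one loss, for every input distribution. Counterexamples show that the rate can be arbitrarily close to $n^{-1/2}$ if the prior density is unbounded, if the Fisher information vanishes at one point, or if the model is only once differentiable. The proofs start from Xu's variational bound on the difference of generalized entropies, and average it before any statistical distance is taken.
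\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Minimum excess risk}
In Bayesian learning, a parameter $W$ is drawn from a prior. Given $W$, the training data $Z^n=(Z_1,\dots,Z_n)$ and a test sample $Z=(X,Y)$ are i.i.d.\ with distribution $P_W$ on a standard Borel space $\sX\times\sY$. The learner sees $(Z^n,X)$, takes an action $a\in\sA$, and pays $\ell(Y,a)$. The least expected loss achievable from an observation $V$ is the generalized conditional entropy $H_\ell(Y|V)\deq\inf_\psi\E[\ell(Y,\psi(V))]$. Xu and Raginsky \cite{XR} defined the \emph{minimum excess risk} as
\begin{align}
\MER_\ell(n)\deq H_\ell(Y|X,Z^n)-H_\ell(Y|X,W).
\end{align}
It is the learning curve of the optimal algorithm, measured against an oracle that knows $W$. For the logarithmic loss it equals
\begin{align}
I_n\deq I(W;Y|X,Z^n).
\end{align}
In this paper a \emph{bounded loss} is a pair $(\sA,\ell)$ with an arbitrary action space and $0\le\ell\le1$. The notation $\sup_\ell$ ranges over all such pairs.

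\subsection{The square root problem}
Every bounded loss satisfies \cite{XR}
\begin{align}\label{eq:sqrt}
\MER_\ell(n)\le\sqrt{I_n/2}.
\end{align}
In a smooth model with $d$ parameters, $I_n$ is of order $d/n$, so \eqref{eq:sqrt} gives the rate $\sqrt{d/n}$. The logarithmic loss and the bounded quadratic loss have the rate $d/n$ \cite{XR}, and Hafez-Kolahi, Moniri, Kasaei and Soleymani Baghshah \cite{HMKB} proved lower bounds of this order. In \cite[Section~4.1]{HMKB} they posed the problem of whether the square root can be dropped for a general bounded loss. They solved the realizable case, by showing
\begin{align}\label{eq:realizable}
\MER_\ell(n)\le H_\ell(Y|X,W)+3I_n .
\end{align}
When $H_\ell(Y|X,W)>0$, the right side of \eqref{eq:realizable} does not tend to zero.

The frequentist theory suggests a negative answer. Even for guessing the outcome of a coin of unknown bias, the minimax excess risk is of order $n^{-1/2}$. Faster rates are usually derived from a margin or Bernstein condition that ties the loss to the distribution \cite{AT,GM}. For the coin, however, the difficult biases fill only an interval of length about $n^{-1/2}$. The question is whether an arbitrary loss, with infinitely many actions and no regularity, can make a much larger set of parameters difficult.

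\subsection{Continuity on average}
We show that it cannot. Our starting point is the method of Xu \cite{Xu}, who views the MER as a difference of generalized entropies. He bounds the difference between the entropies of two distributions by using the optimal action for one of them under the other. The resulting bounds are of first order in the distance between the distributions, which is typically $n^{-1/2}$.

Before a distance is taken, Xu's bound is linear in one of the two distributions. We average it at that stage, so that the first-order terms cancel. In a parametric model, what remains is a second difference of the entropy. It may be large at some parameters, but its integral is small for every loss. This leads to four results.
\begin{itemize}[leftmargin=*]
\item In every regular parametric model, $\sup_\ell\MER_\ell(n)\le C/n$ (Theorem~\ref{th:rate}). When $X$ is independent of $W$, also $\sup_\ell\MER_\ell(n)\le CI_n$ (Corollary~\ref{co:info}). This answers the question of \cite{HMKB}.
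\item If the model is twice continuously differentiable and the prior density is continuous, then $n\,\MER_\ell(n)$ converges for every bounded loss. The limit is given by the Hessian of the generalized entropy, understood as a measure (Theorem~\ref{th:limit}).
\item Without the regularity conditions, the exponent $1/2$ in \eqref{eq:sqrt} cannot be improved, even with a constant that depends on the model (Theorem~\ref{th:counter}).
\item For Gaussian process priors with Gaussian or logistic responses, $\sup_\ell\MER_\ell(n)$ and $I_n$ agree up to constant factors at every $n$. The constants depend on the prior only through the range of its pointwise variance (Theorem~\ref{th:gp}).
\end{itemize}

\subsection{Novelty}
The general bounds on the MER in \cite{XR,Xu} have a square root, and so do the later information-theoretic bounds of \cite{GLW,OAL}. The rate $1/n$ is known for special losses. Besides the logarithmic and quadratic losses, these include two-action problems with linear payoffs \cite{RS} and the selection of the best of finitely many Bernoulli arms \cite{KAKQ}. In the last two cases the gain comes from the small prior probability of a near tie, and the set of ties is known explicitly. To our knowledge, the rate $1/n$ for arbitrary bounded losses, the general limit formula, and the dimension-free comparison with $I_n$ are new.

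Several ingredients are classical. The link between concave entropies and regret is developed in \cite{GD} and in \cite[Sections~2.7 and~6]{Xu}. The second derivatives of a convex function are measures \cite{EG}, and integral estimates related to our Lemma~\ref{lm:envelope} are used in optimal transport \cite{CDM}. We also use Le Cam's local Gaussian approximation, the Brascamp--Lieb inequality and the van Trees argument.

\section{Bounds on averaged entropy difference}\label{sec:avg}
\subsection{General results}
A predictor $\psi:\sX\to\sA$ can be treated as a single action, with loss $\ell(y,\psi(x))$ at $z=(x,y)$. In Sections~\ref{sec:avg} and~\ref{sec:param} we may therefore write the loss as $\ell(z,a)$. Define the risk, the generalized entropy and the regret by
\begin{align}
L(P,a)\deq\E_P[\ell(Z,a)],\qquad H_\ell(P)\deq\inf_{a\in\sA}L(P,a),\qquad R(P,a)\deq L(P,a)-H_\ell(P).
\end{align}
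With the posterior predictive distribution $\bar P_n\deq\E[P_W|Z^n]$,
\begin{align}\label{eq:mer}
\MER_\ell(n)=\E[H_\ell(\bar P_n)]-\E[H_\ell(P_W)]=\inf_{\hat a}\E\big[R(P_W,\hat a(Z^n))\big].
\end{align}

We assume that an optimal action $a_P$ exists and can be chosen measurably in $P$. For a model dominated by a $\sigma$-finite measure $\mu$ this costs nothing. We replace $\{\ell(\cdot,a):a\in\sA\}$ by its weak$^*$ closure in $L^\infty(\mu)$, which changes neither $H_\ell(P)$ for $P\ll\mu$ nor the MER. Then $\sA$ is a compact metric space, and $a\mapsto\int\ell(z,a)f(z)\mu(\rd z)$ is continuous for each $f\in L^1(\mu)$. We always make this replacement in dominated models.

Xu's bound \cite[Lemma~1]{Xu} is
\begin{align}\label{eq:xu}
H_\ell(P)-H_\ell(Q)\le L(P,a_Q)-L(Q,a_Q),
\end{align}
and its slack is $R(P,a_Q)$. We keep the slack and let $P$ be random.

\begin{lemma}\label{lm:avg}
For a bounded loss, a fixed distribution $Q$ and a random distribution $P$,
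\begin{align}
\E[H_\ell(P)]-H_\ell(Q)+\E[R(P,a_Q)]\le\dTV(\E[P],Q).
\end{align}
\end{lemma}
\begin{proof}
The left side equals $L(\E[P],a_Q)-L(Q,a_Q)$, and $0\le\ell(\cdot,a_Q)\le1$.
\end{proof}

As a first consequence, the MER is controlled by the bias of the predictive distribution. Its random fluctuations do not enter.

\begin{theorem}\label{th:bias}
For every model, prior and bounded loss,
\begin{align}
\MER_\ell(n)\le\E\big[\dTV\big(\E[\bar P_n|W],P_W\big)\big].
\end{align}
\end{theorem}
\begin{proof}
Given $W$, apply Lemma~\ref{lm:avg} with $P=\bar P_n$ and $Q=P_W$. Drop the nonnegative regret term and use \eqref{eq:mer}.
\end{proof}

\subsection{Example: Dirichlet priors}
\begin{corollary}
If $P_W$ is a Dirichlet process with concentration $\alpha>0$ and base distribution $P_0$, then every bounded loss satisfies $\MER_\ell(n)\le\alpha/(\alpha+n)$.
\end{corollary}
\begin{proof}
Here $\bar P_n=(\alpha P_0+\sum_i\delta_{Z_i})/(\alpha+n)$ \cite{Ferguson}. Hence $\E[\bar P_n|W]-P_W=\frac{\alpha}{\alpha+n}(P_0-P_W)$.
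\end{proof}
For the uniform prior on the distributions over $k$ outcomes, the bound is $k/(k+n)$. If $Z=Y$ and $P_0$ has no atoms, then $P_W$ has atoms that $\bar P_n$ does not charge. In that case $I_n=\infty$ and \eqref{eq:sqrt} gives no bound.

\section{Application to regular parametric models}\label{sec:param}
\subsection{General results}
Let $\sW\subset\R^d$ be open, and let $P_w$ have density $p_w$ with respect to $\mu$. We write $\|\cdot\|$ for the Euclidean norm, $B(s,\rho)$ for a closed ball, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the $L^1$ and $L^2$ norms of functions.

\begin{definition}\label{def:regular}
The model and the prior are \emph{regular} if the following hold.
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=*]
\item The map $w\mapsto\sqrt{p_w}\in L^2(\mu)$ is injective and continuously differentiable. The Fisher information $J(w)\deq4\int\nabla\sqrt{p_w}\,(\nabla\sqrt{p_w})^\top\rd\mu$ is positive definite.
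\item For every compact subset of $\sW$ there is a $\beta<\infty$ such that
$\|p_{w+u}+p_{w-u}-2p_w\|_1\le\beta\|u\|^2$
whenever the segment $[w-u,w+u]$ lies in that subset.
\item The prior has a bounded density $\pi$ with compact support $\sK\subset\sW$.
\end{enumerate}
\end{definition}

These conditions follow from smoothness hypotheses of the Clarke--Barron type \cite{CB}, on which the rates in \cite{XR,HMKB} rest. Specifically, suppose that the model is identifiable, that $\log p_w(z)$ is twice continuously differentiable in $w$, that $J$ is continuous and positive definite, and that $\E_w\|\nabla^2\log p_w(Z)\|$ is locally bounded. Then (R1) holds by \cite[Proposition~2.1.1]{BKRW}. Condition (R2) follows from Taylor's formula and $\nabla^2p_w=p_w(\nabla^2\log p_w+\nabla\log p_w\nabla\log p_w^\top)$.

\begin{theorem}\label{th:rate}
For a regular model and prior, there is a constant $C$ such that
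\begin{align}
\sup_\ell\MER_\ell(n)\le\frac Cn\qquad\text{for all }n\ge1 .
\end{align}
\end{theorem}

In this section and in the appendix, $c$ and $C$ denote positive constants that depend only on the model and the prior. Put
\begin{align}
L_a(w)\deq L(P_w,a),\qquad h(w)\deq H_\ell(P_w),\qquad R_a\deq L_a-h,\qquad a_w\deq a_{P_w}.
\end{align}
Let $\sK^\delta$ be the closed $\delta$-neighborhood of $\sK$. Fix $\delta>0$ with $\sK^{3\delta}\subset\sW$, and let $\beta$ be the constant of (R2) for $\sK^{3\delta}$.

Each $L_a$ is continuous, and its second differences are at most $\beta\|u\|^2$ in absolute value. So $\frac\beta2\|\cdot\|^2\pm L_a$ is convex on every ball in $\sK^{3\delta}$. Taking a supremum over $a$, and then a sum, shows that on such balls
\begin{align}\label{eq:semiconvex}
\tfrac\beta2\|\cdot\|^2-h\quad\text{and}\quad\beta\|\cdot\|^2+R_a\quad\text{are convex.}
\end{align}

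Let $\sA(s,\rho)$ be the set of actions that are optimal for some mixture of $\{P_w:w\in B(s,\rho)\}$. At a given $s$, the regret of such an action can be of order $\rho$. The next lemma shows that it is of order $\rho^2$ on average over $s$. It takes the place of a margin condition.

\begin{lemma}\label{lm:envelope}
For every bounded loss and $0<\rho\le\rho_0\deq\delta/(3\sqrt d)$, there is a continuous function $\Omega_\rho$ on $\sK^\delta$ such that
\begin{align}
\sup_{a\in\sA(s,\rho)}\ \sup_{w\in B(s,\rho)}R_a(w)\le\Omega_\rho(s)\quad\text{for }s\in\sK^\delta,\qquad\int_{\sK^\delta}\Omega_\rho(s)\,\rd s\le C\rho^2 .
\end{align}
\end{lemma}
\begin{proof}
Let $t=3\sqrt d\rho$, and let $e_1,\dots,e_d$ be the standard basis. For $s\in\sK^{2\delta}$, apply Lemma~\ref{lm:avg} with $Q=P_s$ and with $P$ equally likely to be $P_{s+te_i}$ or $P_{s-te_i}$. Using (R2) and summing over $i$,
\begin{align}\label{eq:second}
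\sum_{i=1}^d\big(R_{a_s}(s+te_i)+R_{a_s}(s-te_i)\big)\le S(s)\deq\sum_{i=1}^d\big(2h(s)-h(s+te_i)-h(s-te_i)+\beta t^2\big).
\end{align}
In particular $S\ge0$. The convex hull of the points $s\pm te_i$ contains $B(s,3\rho)$, and $R_{a_s}(w)+\beta\|w-s\|^2$ is convex in $w$ by \eqref{eq:semiconvex}. Therefore
\begin{align}
0\le R_{a_s}\le S(s)+\beta t^2\qquad\text{on }B(s,3\rho).
\end{align}

Now let $a\in\sA(s,\rho)$ and $f=L_a-L_{a_s}$. Some average of $f$ over $B(s,\rho)$ is nonpositive, so $f(w_0)\le0$ for some $w_0\in B(s,\rho)$. Also $f\ge-R_{a_s}$ everywhere. For $w\in B(s,\rho)$ the reflected point $2w_0-w$ lies in $B(s,3\rho)$, and (R2) gives
\begin{align}
f(w)\le2f(w_0)-f(2w_0-w)+2\beta\|w-w_0\|^2\le S(s)+\beta t^2+8\beta\rho^2 .
\end{align}
Since $R_a=f+R_{a_s}$, the first claim holds with $\Omega_\rho=2S+2\beta t^2+8\beta\rho^2$.

For the second claim, fix a smooth $\chi\ge0$ that equals $1$ on $\sK^\delta$ and is supported in $\sK^{2\delta}$. A change of variables moves the second differences from $h$ to $\chi$:
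\begin{align}
\int_{\sK^\delta}S\le\int\chi S
&=\sum_{i=1}^d\int h(s)\big(2\chi(s)-\chi(s-te_i)-\chi(s+te_i)\big)\rd s+d\beta t^2\|\chi\|_1\\
&\le t^2\Big(\sum_{i=1}^d\|\partial_i^2\chi\|_1+d\beta\|\chi\|_1\Big).
\end{align}
The last step uses only $0\le h\le1$, so the constant does not depend on the loss.
\end{proof}

We also need an estimator of the parameter. Its construction is standard.

\begin{lemma}\label{lm:pilot}
For $w,w'\in\sK$ we have $c\|w-w'\|\le\|p_w-p_{w'}\|_1\le C\|w-w'\|$. For each $n\ge1$ there is an estimator $\wh W_n$, with finitely many values in $\sK$, such that
\begin{align}\label{eq:pilot}
\PP_w\big[\sqrt n\,\|\wh W_n-w\|\ge t\big]\le Ce^{-ct^2}\qquad\text{for all }w\in\sK,\ t\ge0 .
\end{align}
\end{lemma}
\begin{proof}
By (R1), $w\mapsto p_w$ is continuously differentiable in $L^1(\mu)$, with $\nabla p_w=2\sqrt{p_w}\,\nabla\sqrt{p_w}$. Since $\sW$ is open and $\sqrt{p_w}\ge0$, the derivative $\nabla\sqrt{p_w}$ vanishes a.e.\ on $\{p_w=0\}$. Hence $u^\top\nabla p_w\ne0$ for $u\ne0$.

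Consider the quotients $(p_w-p_{w'})/\|w-w'\|$ with $w\neq w'$ in $\sK$. Every sequence of them has a subsequence that converges in $L^1$, either to another quotient or to some $u^\top\nabla p_w$ with $\|u\|=1$. Their closure is thus compact and omits $0$. This proves the first claim. It also yields finitely many functions $T=(T_1,\dots,T_m)$, with values in $[-1,1]$, such that $\|\E_wT-\E_{w'}T\|_\infty\ge c\|w-w'\|$ on $\sK$.

Let $\bar T$ be the sample mean of $T$, and let $\wh W_n$ minimize $\|\bar T-\E_vT\|_\infty$ over $v$ in a finite $n^{-1/2}$-net of $\sK$. Then $c\|\wh W_n-w\|\le2\|\bar T-\E_wT\|_\infty+Cn^{-1/2}$, and Hoeffding's inequality gives \eqref{eq:pilot}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Since $\MER_\ell\le1$, we may assume $n^{-1/2}\le\rho_0/2$. Use the action $\hat a=a_{\wh W_n}$ in \eqref{eq:mer}. If $\|\wh W_n-w\|\le\rho$, then $\hat a\in\sA(w,\rho)$. Splitting according to the integer part of $\sqrt n\|\wh W_n-w\|$, we get for $w\in\sK$
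\begin{align}\label{eq:peel}
\E_w[R_{\hat a}(w)]\le\sum_{1\le k\le\rho_0\sqrt n}Ce^{-c(k-1)^2}\,\Omega_{k/\sqrt n}(w)+Ce^{-cn\rho_0^2/4}.
\end{align}
Integrate against the bounded density $\pi$. By Lemma~\ref{lm:envelope}, the sum contributes at most $Cn^{-1}\sum_kk^2e^{-c(k-1)^2}$.
\end{proof}

The square root can also be removed from the inequality \eqref{eq:sqrt} itself.

\begin{corollary}\label{co:info}
If the model and the prior are regular and $X$ is independent of $W$, then $\sup_\ell\MER_\ell(n)\le CI_n$ for all $n\ge1$.
\end{corollary}
\begin{proof}
It suffices to show $I_n\ge c/n$. Let $W'$ be a conditionally independent copy of $W$ given $Z^n$, and let $\bar p_n$ be the density of $\bar P_n$. Independence of $X$ and $W$ gives $I_n=\E[D(P_W\|\bar P_n)]$. By Lemma~\ref{lm:pilot},
\begin{align}
I_n\ge\E\|\sqrt{p_W}-\sqrt{\bar p_n}\|_2^2\ge\tfrac14\E\|\sqrt{p_W}-\sqrt{p_{W'}}\|_2^2\ge\tfrac1{16}\E\|p_W-p_{W'}\|_1^2\ge c\,\E\|W-W'\|^2 .
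\end{align}
Take $\|u\|=\theta/\sqrt n$. If the constant $\theta>0$ is small enough, then $\int\min\{\pi(w),\pi(w+u)\}\rd w\ge1/2$, and $\dTV(P_w^n,P_{w+u}^n)\le\sqrt n\|\sqrt{p_w}-\sqrt{p_{w+u}}\|_2\le1/2$ for $w\in\sK$. For any estimator, the mean square errors at $w$ and at $w+u$ then sum to at least $\|u\|^2/4$. Hence
$\E\|W-W'\|^2=2\E\|W-\E[W|Z^n]\|^2\ge\|u\|^2/8$.
\end{proof}

\subsection{The exact constant}
By \eqref{eq:semiconvex}, $h$ is locally the difference of a quadratic and a convex function. So $h$ is differentiable almost everywhere, and its distributional Hessian is a matrix of Radon measures \cite[Chapter~6]{EG}. We denote it by $\nabla^2h(\rd w)$. Its singular part records abrupt changes of the optimal action. Let $\Sigma(w)\deq J(w)^{-1}$.

\begin{theorem}\label{th:limit}
Suppose that the model and the prior are regular, that $w\mapsto p_w\in L^1(\mu)$ is twice continuously differentiable, and that $\pi$ is continuous on $\R^d$. For a bounded loss, define
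\begin{align}\label{eq:q}
q(w)\deq\min\big\{\tr\big(\Sigma(w)\nabla^2L_a(w)\big):\ a\in\sA,\ R_a(w)=0\big\}.
\end{align}
Then
\begin{align}\label{eq:limit}
\lim_{n\to\infty}n\,\MER_\ell(n)=\Gamma_\ell\deq\frac12\int\pi(w)q(w)\,\rd w-\frac12\int\pi(w)\tr\big(\Sigma(w)\nabla^2h(\rd w)\big).
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. As an example, take a coin with bias $w$. Each $L_a$ is affine, so $q=0$. The zero-one loss has $h(w)=\min\{w,1-w\}$ and $h''=-2\delta_{1/2}$, which gives $\Gamma_\ell=\pi(1/2)/4$. The quadratic loss has $h''=-2$, which gives $\Gamma_\ell=\E[W(1-W)]$.

For smooth priors, the limit has an explicit bound that is the same for all losses.

\begin{corollary}\label{co:constant}
In Theorem~\ref{th:limit}, suppose also that $\pi$ and $J$ are continuously differentiable, and let $b_j\deq\sum_i\partial_i(\pi\Sigma_{ij})$. Then every bounded loss satisfies
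\begin{align}\label{eq:constant}
\Gamma_\ell\le\frac14\E\big\|\tr\big(\Sigma(W)\nabla^2p_W\big)\big\|_1+\frac14\int\sqrt{b^\top Jb}\ \rd w .
\end{align}
For an exponential family in its natural parameter, the first term is at most $d/2$.
\end{corollary}
\begin{proof}
The derivatives of $p_w$ integrate to zero, so $\ell$ can be replaced by $\ell-\frac12$ in the derivatives of $L_a$. This gives $q(w)\le\frac12\|\tr(\Sigma\nabla^2p_w)\|_1$ and $|b^\top\nabla L_a|\le\frac12\|b^\top\nabla p_w\|_1\le\frac12\sqrt{b^\top Jb}$. Integration by parts turns the second term of \eqref{eq:limit} into $\frac12\int b^\top\nabla h$. Wherever $h$ is differentiable, $\nabla h(w)=\nabla L_{a_w}(w)$, because $L_{a_w}-h$ has a minimum at $w$. This proves \eqref{eq:constant}. In an exponential family with score $\sigma_w=\nabla\log p_w$, we have $\tr(\Sigma\nabla^2p_w)=p_w(\sigma_w^\top\Sigma\sigma_w-d)$, whose $L^1$ norm is at most $2d$.
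\end{proof}

\subsection{Examples where the square root remains}
Each of the following examples violates one requirement of Definition~\ref{def:regular}. In each, $Z=Y$, and the model, the prior and the loss do not change with $n$.

\begin{theorem}\label{th:counter}
Let $k\ge3$ be odd and $0<\alpha<1$. There are problems with one parameter, at most four outcomes, two actions and $I_n=O(1/n)$, such that for all $n\ge2$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item regularity fails only because $J$ vanishes at one point, and $\MER_\ell(n)\ge cn^{-1/2-1/(2k)}$;
\item regularity fails only because $\pi$ is unbounded, and the same lower bound holds;
\item \textup{(R1)} and \textup{(R3)} hold, the derivative of $p_w$ is $\alpha$-H\"older on $\sK$, and $\MER_\ell(n)\ge cn^{-(1+\alpha)/2}/\log^2n$.
\end{enumerate}
\end{theorem}
\begin{proof}
In all cases $Y$ consists of one or two conditionally independent bits, with means in $[1/4,3/4]$. For such means, $D({\rm Bern}(p)\|{\rm Bern}(p'))\le\frac{16}3(p-p')^2$. Predicting with the empirical means, clipped to this interval, shows $I_n\le8/(3n)$. For the lower bounds we use the Bretagnolle--Huber inequality: the two error probabilities of any test between $P^n$ and $Q^n$ sum to at least $\frac12e^{-nD(P\|Q)}$.

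For (i), let $W$ be uniform on $[-1,1]$, let $Y\sim{\rm Bern}(1/2+W^k/4)$, and use the zero-one loss. The parameters $w$ and $-w$ have opposite optimal actions, and the wrong action has regret $|w|^k/2$. If $|w|^k\le n^{-1/2}$, then $nD(P_w\|P_{-w})\le4/3$. Hence
\begin{align}
\MER_\ell(n)\ge c\int_0^{n^{-1/(2k)}}w^k\,\rd w=\frac c{k+1}\,n^{-1/2-1/(2k)}.
\end{align}
For (ii), parametrize the same problem by the mean of $Y$.

For (iii), let $W$ be uniform on $[1/4,3/4]$. Choose disjoint subintervals $T_j$, $j\ge5$, with left endpoints $w_j$ and lengths $2^{-j}\lfloor2^j/j^2\rfloor\in[1/(2j^2),1/j^2]$. Set
\begin{align}
g(w)=2^{-j(1+\alpha)}\sin^3\big(2\pi2^j(w-w_j)\big)\quad\text{on }T_j,\qquad g=0\quad\text{elsewhere}.
\end{align}
On $T_j$ we have $|g'|\le C2^{-j\alpha}$ and $|g''|\le C2^{j(1-\alpha)}$, and $g'$ vanishes at the endpoints. So $g'$ is $\alpha$-H\"older. Let the two bits have means $w$ and $1/2+g(w)$, and use the zero-one loss for guessing the second bit. The first bit ensures injectivity and $J>0$.

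Take $j=\max\{5,\lceil\log_4n\rceil\}$. Pair each $w$ in the first half of a period in $T_j$ with $w'=w+2^{-j-1}$. Then $g(w')=-g(w)$ and $nD(P_w\|P_{w'})\le C$. The wrong action has regret $2|g(w)|$, so $\MER_\ell(n)\ge c\int_{T_j}|g|\ge c\,2^{-j(1+\alpha)}/j^2$.
\end{proof}

Letting $k$ grow shows that, for any $\gamma>1/2$, the bound $\MER_\ell(n)=O(I_n^\gamma)$ fails in some polynomial model with a uniform prior.

\section{Application to Gaussian process models}\label{sec:gp}
The constant in Theorem~\ref{th:rate} depends on the dimension in an unspecified way. We now treat a class of models in which the comparison with $I_n$ is free of the dimension, which may be infinite.

\subsection{General results}
Let $W$ be a centered, jointly measurable Gaussian process on $\sX$ with covariance $\kappa$. Let the inputs $X_1,\dots,X_n,X$ be independent of $W$. Given $W$ and the inputs, the responses are independent, and the response at $x$ has distribution $K_{W(x)}$. Here $K_u(\rd y)=e^{uy-\Lambda(u)}\mu(\rd y)$ is an exponential family on $\R$. We assume that, for some $c_0>0$ and $0<s_-\le s_+$,
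\begin{align}\label{eq:gp_assume}
c_0e^{-|u|}\le\Lambda''(u)\le1\quad\text{for all }u\in\R,\qquad s_-^2\le\kappa(x,x)\le s_+^2\quad\text{for all }x\in\sX .
\end{align}
Gaussian regression with unit noise has $\Lambda''=1$. Logistic classification has $\Lambda(u)=\log(1+e^u)$, and one can take $c_0=1/4$.

Let $\mathbf K$ be the matrix $(\kappa(X_i,X_j))_{i,j\le n}$ and $\mathbf k$ the vector $(\kappa(X_i,X))_{i\le n}$. Put
\begin{align}
\tau_n^2\deq\kappa(X,X)-\mathbf k^\top(\mathbf I+\mathbf K)^{-1}\mathbf k .
\end{align}
This is the posterior variance of $W(X)$ in Gaussian regression. It depends only on the inputs.

\begin{theorem}\label{th:gp}
Under \eqref{eq:gp_assume}, there are constants $c,C>0$, depending only on the family $(K_u)$ and on $s_-,s_+$, such that for all $n\ge0$,
\begin{align}
c\,\E[\tau_n^2]\le\sup_\ell\MER_\ell(n)\le C\,\E[\tau_n^2],\qquad c\,\E[\tau_n^2]\le I_n\le C\,\E[\tau_n^2].
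\end{align}
In particular, every bounded loss satisfies $\MER_\ell(n)\le(C/c)\,I_n$.
\end{theorem}

We prove the bounds conditionally on the inputs, which are fixed from now on. Write $U_i=W(X_i)=\xi^\top\phi_i$ and $U=W(X)=\xi^\top\phi$, where $\xi$ is standard Gaussian in $\R^{n+1}$ and $\phi_i,\phi$ are fixed vectors. Let $s=\|\phi\|\in[s_-,s_+]$, let $\tau=\tau_n$, and let $z=(\mathbf I+\sum_i\phi_i\phi_i^\top)^{-1}\phi$. Then
\begin{align}\label{eq:z}
\phi=z+\sum_i(\phi_i^\top z)\phi_i,\qquad\tau^2=\phi^\top z=\|z\|^2+\sum_i(\phi_i^\top z)^2>0 .
\end{align}

Given $Y^n$, the vector $\xi$ has a density $e^{-V}$ with $\nabla^2V=\mathbf I+\sum_i\Lambda''(U_i)\phi_i\phi_i^\top$. The Brascamp--Lieb inequality \cite[Theorem~4.1]{BL} states that, under a density $e^{-V}$ with positive definite $\nabla^2V$, a Lipschitz function $f$ satisfies $\Var[f]\le\E[\nabla f^\top(\nabla^2V)^{-1}\nabla f]$. Thus, for Lipschitz $g:\R\to\R$,
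\begin{align}\label{eq:BL}
\Var[g(U)|Y^n]\le\E[g'(U)^2G\,|\,Y^n],\qquad G\deq\phi^\top(\nabla^2V)^{-1}\phi .
\end{align}
The weight $G$ is a function of $\xi$ alone, so its moments can be computed under the prior.

\begin{lemma}\label{lm:G}
Let $f_U$ be the prior density of $U$, and let $F(u)\deq c_0^{-2}e^{6s_+^2}s^{-1}e^{-u^2/(4s^2)}$. Then $f_U(u)\le F(u)$ and $f_U(u)\,\E[G^2|U=u]\le\tau^4F(u)$ for all $u$.
\end{lemma}
\begin{proof}
The first claim holds because $c_0\le1$. By \eqref{eq:z} and the Cauchy--Schwarz inequality, every vector $v$ satisfies
\begin{align}
(\phi^\top v)^2\le\Big(\|z\|^2+\sum_i\frac{(\phi_i^\top z)^2}{\Lambda''(U_i)}\Big)\,v^\top(\nabla^2V)v .
\end{align}
So $G$ is at most the expression in parentheses. A second application of Cauchy--Schwarz gives
\begin{align}
G^2\le\tau^2\Big(\|z\|^2+c_0^{-2}\sum_i(\phi_i^\top z)^2e^{2|U_i|}\Big).
\end{align}
Given $U=u$, the variable $U_i$ is Gaussian, with variance at most $s_+^2$ and mean at most $s_+|u|/s$ in absolute value. Hence
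\begin{align}
\E[e^{2|U_i|}\,|\,U=u]\le2e^{2s_+|u|/s+2s_+^2}\le2e^{6s_+^2+u^2/(4s^2)}.
\end{align}
The second claim follows from \eqref{eq:z} and $f_U(u)\le(2s)^{-1}e^{-u^2/(2s^2)}$.
\end{proof}

Let $m$ be the posterior median of $U$. For a threshold $t\in\R$, define
\begin{align}
N_t\deq(U-t)_+\I\{m\le t\}+(t-U)_+\I\{m\ge t\}.
\end{align}
This is the distance from $U$ to $t$ when $t$ lies between $m$ and $U$, and zero otherwise.

\begin{lemma}\label{lm:threshold}
If a measure $\nu$ on $\R$ satisfies $\nu([t,t'])\le1+t'-t$ for all $t\le t'$, then
\begin{align}
\int\E[N_t]\,\nu(\rd t)\le230\,(\|F\|_\infty+\|F\|_1)\,\tau^2 .
\end{align}
\end{lemma}
\begin{proof}
Let $k(x)=(x_++\tau)^{1/4}-\tau^{1/4}$ and $g(u)=k(u-t)^2$. On the event $\{m\le t\}$, the variable $g(U)$ is zero with posterior probability at least $1/2$. By Cauchy--Schwarz, $\E[g(U)^2|Y^n]\le2\Var[g(U)|Y^n]$ on this event. Writing $k$ and $k'$ for their values at $U-t$, we obtain from \eqref{eq:BL}
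\begin{align}
\E[k^4|Y^n]\le8\,\E[k^2k'^2G|Y^n]\le8\,\E[k^4|Y^n]^{1/2}\,\E[k'^4G^2|Y^n]^{1/2}.
\end{align}
Consequently, on $\{m\le t\}$,
\begin{align}
\E[k^4|Y^n]\le64\,\E[k'^4G^2|Y^n]=\tfrac14\E\big[(U-t+\tau)^{-3}\I\{U>t\}G^2\,\big|\,Y^n\big].
\end{align}
For $x\ge15\tau$ we have $k(x)\ge\frac12(x+\tau)^{1/4}$, and so $x\le16k(x)^4$. Taking expectations and using Lemma~\ref{lm:G},
\begin{align}
\E[(U-t)_+\I\{m\le t\}]\le\int_0^\infty\Big(x\,\I\{x\le15\tau\}+\frac{4\tau^4}{(x+\tau)^3}\Big)F(t+x)\,\rd x .
\end{align}
The function in parentheses has integral at most $115\tau^2$. The superlevel sets of $F$ are intervals, so the layer-cake formula gives $\int F(t+x)\nu(\rd t)\le\|F\|_\infty+\|F\|_1$ for every $x$. This bounds the first term of $N_t$. The second term is treated symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gp}]
We first prove the upper bounds. Fix a bounded loss, and let $L_a(u)=\int\ell(y,a)K_u(\rd y)$ and $h(u)=\min_aL_a(u)=L_{a_u}(u)$. Under $K_u$, the response has mean $\Lambda'(u)$ and variance $\Lambda''(u)\le1$. Hence
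\begin{align}
|L_a'(u)|=|\Cov_u(\ell(Y,a),Y)|\le\tfrac12,\qquad
|L_a''(u)|=\big|\E_u\big[\ell(Y,a)\big((Y-\Lambda'(u))^2-\Lambda''(u)\big)\big]\big|\le1 .
\end{align}
So $h$ is $\frac12$-Lipschitz and $\Phi(u)\deq u^2/2-h(u)$ is convex. The measure $\nu=\Phi''$ therefore satisfies the hypothesis of Lemma~\ref{lm:threshold}.

By Taylor's formula, the slack in \eqref{eq:xu} for $P=K_u$ and $Q=K_v$ satisfies
\begin{align}
0\le L_{a_v}(u)-h(u)\le\Phi(u)-\Phi(v)-\big(v-L_{a_v}'(v)\big)(u-v).
\end{align}
This shows that $v-L'_{a_v}(v)$ is a subgradient of $\Phi$ at $v$. It follows that the right side is at most $\int|u-t|\,\nu(\rd t)$, taken over the closed interval between $u$ and $v$. The action $a_m$ thus has expected regret at most $\int\E[N_t]\nu(\rd t)$. By Lemma~\ref{lm:threshold} this is at most $C\tau^2$, since $\|F\|_\infty+\|F\|_1$ is bounded in terms of $c_0$, $s_-$ and $s_+$.

For the logarithmic loss, predict with $K_{\E[U|Y^n]}$. Since $D(K_u\|K_v)\le(u-v)^2/2$, the expected regret is at most
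\begin{align}
\tfrac12\E\big[\Var[U|Y^n]\big]\le\tfrac12\E[G]\le\tfrac12\|F\|_1^{1/2}\tau^2,
\end{align}
by \eqref{eq:BL} and Lemma~\ref{lm:G}.

For the lower bounds we use the van Trees argument \cite{GL}. Choose $y_0$ such that $\mu$ charges both $\{y>y_0\}$ and its complement, and let $b(u)=K_u(Y>y_0)$. Then $b'(u)=\Cov_u(\I\{Y>y_0\},Y)$ is positive, bounded and continuous. So $\E[b'(U)]\ge c$ uniformly over $s\in[s_-,s_+]$. Let
\begin{align}
\zeta=-z^\top\xi+\sum_i(Y_i-\Lambda'(U_i))\,\phi_i^\top z
\end{align}
be the derivative of the joint log density of $(\xi,Y^n)$ in the direction $z$. Its terms are uncorrelated, so $\E[\zeta^2]\le\tau^2$ by \eqref{eq:z}. Integration by parts in $\xi$ gives
\begin{align}
\E\big[(\E[b(U)|Y^n]-b(U))\,\zeta\big]=\E[b'(U)]\,\phi^\top z=\E[b'(U)]\,\tau^2 .
\end{align}
By Cauchy--Schwarz, $\E[\Var[b(U)|Y^n]]\ge c\tau^2$. The left side is the MER of the bounded loss $(\I\{y>y_0\}-a)^2$, $a\in[0,1]$. By Pinsker's inequality, the MER of the logarithmic loss is at least twice as large. Averaging all four bounds over the inputs completes the proof.
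\end{proof}

\noindent{\bf Remark.} The dependence on $s_-$ cannot be removed. In the logistic model with $n=0$ and $\kappa(x,x)=s^2\to0$, the zero-one loss has MER of order $s$, while $I_0$ is of order $s^2$.

\subsection{Example: Bayesian logistic regression}
\begin{corollary}\label{co:logistic}
Let $W$ be standard Gaussian in $\R^d$, and let $Y\in\{0,1\}$ satisfy $\PP[Y=1|X,W]=1/(1+e^{-W^\top\phi(X)})$. Let the inputs be i.i.d.\ and independent of $W$, with $0<s_-\le\|\phi(X)\|\le s_+$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\E[\phi(X)\phi(X)^\top]$. Then
\begin{align}
\sup_\ell\MER_\ell(n)\le C\sum_{j=1}^d\frac{\lambda_j}{1+(n+1)\lambda_j}\le\frac{Cd}{n+1},
\end{align}
where $C$ depends only on $s_-$ and $s_+$.
\end{corollary}
\begin{proof}
We bound $\E[\tau_n^2]$ by the usual leave-one-out calculation. Let $\mathbf S$ be the sum of $\phi\phi^\top$ over all $n+1$ inputs. The Sherman--Morrison formula gives $\phi(X)^\top(\mathbf I+\mathbf S)^{-1}\phi(X)=\tau_n^2/(1+\tau_n^2)$, and $\tau_n^2\le s_+^2$. By exchangeability and the concavity of $\mathbf S\mapsto\tr(\mathbf S(\mathbf I+\mathbf S)^{-1})$,
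\begin{align}
\frac{\E[\tau_n^2]}{1+s_+^2}\le\frac{\E\big[\tr(\mathbf S(\mathbf I+\mathbf S)^{-1})\big]}{n+1}\le\sum_{j=1}^d\frac{\lambda_j}{1+(n+1)\lambda_j}.
\end{align}
Now apply Theorem~\ref{th:gp}.
\end{proof}

\subsection{Comparison with existing bounds}
For logistic regression with the zero-one loss, \eqref{eq:sqrt} gives the order $\sqrt{d/n}$. The bound of \cite[Section~4.3]{Xu} is proportional to the root mean square error of estimating $W$, so it also decays as $n^{-1/2}$. The bound \eqref{eq:realizable} does not tend to zero, because the labels are noisy. Corollary~\ref{co:logistic} gives $d/n$. It allows discrete inputs and an ill-conditioned feature covariance.

Nokleby and Beirami \cite{NB} note lower bounds of order $\sqrt{d/n}$ for the zero-one loss in smooth families that satisfy an additional sensitivity hypothesis. By Theorem~\ref{th:rate}, no lower bound of that order can hold for the MER of a fixed model and prior that are regular in the sense of Definition~\ref{def:regular}.

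In sequential prediction, the optimal Bayesian cumulative regret after $n$ rounds is $\sum_{i<n}\MER_\ell(i)$. The argument of Merhav and Feder \cite{MF} bounds it by $O(\sqrt{n\log n})$ for bounded losses in smooth models, and summing \eqref{eq:sqrt} gives $O(\sqrt n)$. Theorem~\ref{th:rate} gives $O(\log n)$. Under the hypotheses of Theorem~\ref{th:limit}, the cumulative regret is $(\Gamma_\ell+o(1))\log n$.

\section{Possible improvements and extensions}
We have shown that bounded losses obey the fast rate of the logarithmic loss in regular parametric models and in Gaussian process models. Three questions remain.
\begin{itemize}[leftmargin=*]
\item Finite-sample constants. For a general regular model, our dependence on the dimension is explicit only in the limit, through Corollary~\ref{co:constant}. It would be useful to know how large $n$ must be before $n\,\MER_\ell(n)$ obeys a bound like \eqref{eq:constant}.
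\item Singular models. Mixtures and neural networks have degenerate Fisher information. Theorem~\ref{th:counter} shows that degeneracy can change the exponent for a bounded loss while $I_n$ stays $O(1/n)$. We have not determined the exponent for a general analytic model.
\item Vector-valued latent functions. Lemma~\ref{lm:threshold} uses a median, and so a scalar latent variable. Multiclass Gaussian process models would need a substitute. The dependence of our constants on $s_+$ is exponential, and we have not tried to optimize it.
\end{itemize}

\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{th:limit}}\label{app:limit}
\subsection{Preliminaries}
Let $\gamma_w$ be the density of $\mathcal N(0,\Sigma(w))$, and let $\Sigma_M(w)\deq\int_{\|u\|\le M}uu^\top\gamma_w(u)\rd u$. As $M\to\infty$, $\Sigma_M\to\Sigma$ uniformly on $\sK$. The Hessians $\nabla^2L_a(w)$ are continuous in $a$. As functions of $w\in\sK^{3\delta}$, they are bounded and equicontinuous uniformly in $a$. Among the optimal actions at $w$, we choose $a_w$ measurably so that it attains the minimum in \eqref{eq:q}. We use two further facts.

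\medskip\noindent{\bf Local Gaussian approximation.}
For each $M<\infty$ there is a sequence $\Delta_n(M)\to0$ with the following property. For every $s\in\sK$, there are Markov kernels in both directions between the experiments
\begin{align}\label{eq:lecam}
\big(P^n_{s+u/\sqrt n}\big)_{\|u\|\le M}\qquad\text{and}\qquad\big(\mathcal N(u,\Sigma(s))\big)_{\|u\|\le M},
\end{align}
each of which reproduces the other experiment within total variation distance $\Delta_n(M)$ for all $\|u\|\le M$.

This is a standard consequence of (R1). Local asymptotic normality holds uniformly on compact sets \cite[Proposition~2.1.2]{BKRW}. Along any convergent sequence of centers $s_n$, it implies convergence in Le Cam's distance on every finite set of values of $u$ \cite{LY}. Both families are Lipschitz in $u$ in total variation, uniformly in $n$, so a finite net extends the convergence to the ball. Compactness of $\sK$ gives uniformity in $s$.

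\medskip\noindent{\bf Taylor expansion in measure.}
For almost every $v$, define
\begin{align}
B_\eps(v,u)\deq\eps^{-2}\big(h(v+\eps u)-h(v)-\eps u^\top\nabla h(v)\big).
\end{align}
Let $\eps\|u\|\le\delta$. Taylor's formula for distributions shows that $B_\eps(v,u)\rd v$ is the integral, against $(1-t)\rd t$ on $[0,1]$, of the translates by $-t\eps u$ of the measure $u^\top\nabla^2h(\rd v)u$. Hence $\int_{\sK^\delta}|B_\eps(v,u)|\rd v\le C_\ell\|u\|^2$, with $C_\ell$ independent of $\eps$ and $u$. Moreover, for continuous $f$ supported in $\sK$, we have $\int f(v)B_\eps(v,u)\rd v\to\frac12\int f(v)\,u^\top\nabla^2h(\rd v)u$ as $\eps\to0$. Therefore, if $f_\eps(v,u)\to\pi(v)\gamma_v(u)$ uniformly on $\sK^\delta\times B(0,M)$, then
\begin{align}\label{eq:taylor}
\int_{\|u\|\le M}\int_{\sK^\delta}f_\eps(v,u)B_\eps(v,\pm u)\,\rd v\,\rd u\longrightarrow\frac12\int\pi(v)\tr\big(\Sigma_M(v)\nabla^2h(\rd v)\big).
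\end{align}
Expanding $L_a$ to second order gives
\begin{align}\label{eq:expand}
\eps^{-2}R_a(v+\eps u)=\eps^{-2}R_a(v)+\eps^{-1}u^\top\nabla R_a(v)+\tfrac12u^\top\nabla^2L_a(v)u-B_\eps(v,u)+o(1).
\end{align}
The error is uniform over $a$, over $\|u\|\le M$, and over the points $v\in\sK^\delta$ at which $h$ is differentiable. For $a=a_v$ the first two terms vanish.

\subsection{Upper bound}
Fix $\eta\in(0,1)$ and an integer $M\ge1$. Split the data into parts of sizes $n_1=\lceil\eta n\rceil$ and $n_2=n-n_1$, and put $\eps=n_2^{-1/2}$. Compute $S=\wh W_{n_1}$ from the first part. To the second part, apply the kernel of \eqref{eq:lecam} with center $S$, and call its output $\tilde U\in\R^d$. Set $V=S+\eps\tilde U$ if $\|\tilde U\|\le2M$, and $V=S$ otherwise. We bound the regret of $a_V$ at $w\in\sK$, for large $n$.

On the event $\|S-w\|>M\eps$ we have $\|V-w\|\le3\|S-w\|$. We argue as in \eqref{eq:peel}, using $n_1\eps^2\ge\eta$. The contribution of this event to $\eps^{-2}\E[R_{a_V}(W)]$ is at most
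\begin{align}\label{eq:err1}
C\sum_{k\ge M}(k+1)^2e^{-c\eta k^2}+o(1).
\end{align}

Now condition on a value of $S$ with $\|S-w\|\le M\eps$. Then $\|V-w\|\le3M\eps$, so the regret is at most $\Omega_{3M\eps}(w)$. Let $U'=(S+\eps\tilde U-w)/\eps$. By \eqref{eq:lecam} and the continuity of $\Sigma$, the law of $U'$ is within $o(1)$ of $\mathcal N(0,\Sigma(w))$ in total variation, uniformly in $w$ and $S$. When $\|U'\|\le M$, we have $\|\tilde U\|\le2M$ and $V=w+\eps U'$. So the conditional expected regret is at most
\begin{align}\label{eq:cond}
\int_{\|u\|\le M}R_{a_{w+\eps u}}(w)\gamma_w(u)\,\rd u+\big(Ce^{-cM^2}+o(1)\big)\Omega_{3M\eps}(w).
\end{align}

Multiply \eqref{eq:cond} by $\eps^{-2}\pi(w)$ and integrate over $w$. By Lemma~\ref{lm:envelope}, the second term contributes at most $CM^2e^{-cM^2}+o(1)$. In the first term, substitute $v=w+\eps u$. The weight $\pi(v-\eps u)\gamma_{v-\eps u}(u)$ tends uniformly to $\pi(v)\gamma_v(u)$. By \eqref{eq:expand} and \eqref{eq:taylor}, this term converges to
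\begin{align}\label{eq:main}
\frac12\int\pi(v)\tr\big(\Sigma_M(v)\nabla^2L_{a_v}(v)\big)\rd v-\frac12\int\pi(v)\tr\big(\Sigma_M(v)\nabla^2h(\rd v)\big).
\end{align}
Let $n\to\infty$ and then $M\to\infty$. The error terms vanish and \eqref{eq:main} tends to $\Gamma_\ell$. We obtain $(1-\eta)\limsup_nn\,\MER_\ell(n)\le\Gamma_\ell$. Finally let $\eta\to0$.

\subsection{Lower bound}
Fix $0<T<M$ and put $\eps=n^{-1/2}$. Let $\omega_M$ be the volume of $B(0,M)$. For $s\in\sK$, let $m_n(s)$ be the MER under the uniform prior on $B(s,M\eps)$. Let $\pi_\rho(s)\deq\min_{B(s,\rho)}\pi$, which vanishes outside $\sK$. Every nonnegative function $f$ satisfies
\begin{align}
\int\pi f=\int\frac1{\omega_M}\int_{\|u\|\le M}(\pi f)(s+\eps u)\,\rd u\,\rd s\ge\int\pi_{M\eps}(s)\frac1{\omega_M}\int_{\|u\|\le M}f(s+\eps u)\,\rd u\,\rd s .
\end{align}
Taking for $f$ the expected regret of the Bayes rule gives
\begin{align}\label{eq:localize}
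\MER_\ell(n)\ge\int\pi_{M\eps}(s)\,m_n(s)\,\rd s .
\end{align}

The Bayes rule that attains $m_n(s)$ takes its values in $\sA(s,M\eps)$. Its regret on $B(s,M\eps)$ is therefore at most $\Omega_{M\eps}(s)$. Compose this rule with the kernel from the Gaussian experiment in \eqref{eq:lecam}. The composed rule cannot beat the Bayes rule of the Gaussian experiment, so
\begin{align}
m_n(s)+\Delta_n(M)\,\Omega_{M\eps}(s)
&\ge\frac1{\omega_M}\int_{\R^d}\min_a\int_{\|u\|\le M}R_a(s+\eps u)\gamma_s(y-u)\,\rd u\,\rd y\\
&\ge\frac1{\omega_M}\int_{\|y\|\le M-T}\min_a\int_{\|u\|\le T}R_a(s+\eps y+\eps u)\gamma_s(u)\,\rd u\,\rd y .
\end{align}
The second step uses $R_a\ge0$.

Insert this bound in \eqref{eq:localize}. By Lemma~\ref{lm:envelope}, the term with $\Delta_n(M)$ contributes $o(1/n)$. Substitute $v=s+\eps y$. Then $\pi_{M\eps}(s)\ge\pi_{2M\eps}(v)$, and $\gamma_s(u)\ge(1-o(1))\gamma_v(u)$ uniformly for $\|u\|\le T$. Hence
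\begin{align}\label{eq:lower}
n\,\MER_\ell(n)\ge(1-o(1))\Big(1-\frac TM\Big)^d\int\pi_{2M\eps}(v)\Psi_n(v)\,\rd v-o(1),
\end{align}
where $\Psi_n(v)\deq\eps^{-2}\min_a\int_{\|u\|\le T}R_a(v+\eps u)\gamma_v(u)\rd u$.

The linear term in \eqref{eq:expand} integrates to zero by symmetry. With $\theta_T(v)=\int_{\|u\|\le T}\gamma_v(u)\rd u>0$, we get for almost every $v$
\begin{align}
\Psi_n(v)=\min_a\Big\{n\,\theta_T(v)R_a(v)+\tfrac12\tr\big(\Sigma_T(v)\nabla^2L_a(v)\big)\Big\}-\int_{\|u\|\le T}B_\eps(v,u)\gamma_v(u)\,\rd u+o(1).
\end{align}
The minimum is bounded uniformly in $n$ and $v$. Since $\sA$ is compact and both terms in braces are continuous in $a$, it converges to $\frac12q_T(v)$, where $q_T$ is defined by \eqref{eq:q} with $\Sigma_T$ in place of $\Sigma$. Also $\pi_{2M\eps}\to\pi$ uniformly. By dominated convergence and \eqref{eq:taylor}, the integral in \eqref{eq:lower} tends to
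\begin{align}
\frac12\int\pi(v)q_T(v)\,\rd v-\frac12\int\pi(v)\tr\big(\Sigma_T(v)\nabla^2h(\rd v)\big).
\end{align}
Let $M\to\infty$ and then $T\to\infty$. Since $q_T\to q$ and $\Sigma_T\to\Sigma$ uniformly on $\sK$, we conclude that $\liminf_nn\,\MER_\ell(n)\ge\Gamma_\ell$. \qed

\end{document}
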